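# Chilled Sampling of Log-Concave Posteriors: How Many Error Bars Can Be Wrong?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chilled sampling estimates Bayesian errors by simulating the posterior at a temperature $\zeta<1$ and dilating the samples by $\zeta^{-1/2}$. It is exact for Gaussian posteriors, but it is meant for non-Gaussian ones in very high dimension. This work asks in how many directions, and by how much, its error bars can be wrong. We answer for all log-concave posteriors on $\mathbb R^n$. Let $r_1,\dots,r_n$ be the principal ratios of chilled to true standard deviations. We show that, up to a factor $11$ in each entry, the sequences that occur are exactly those satisfying
$$\frac1n\sum_{i=1}^n\Big(r_i+\frac1{r_i}\Big)\le \zeta^{1/2}+\zeta^{-1/2}.$$
At a fixed temperature, therefore, only $O(n/K)$ directions can be distorted by a factor $K$, and this count is attained. A condition on two level sets of the energy makes the bound uniform in temperature. We deduce guarantees for the expected errors and for the weighted endpoint error criterion used to assess chilled sampling.

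## 1. Introduction

Error bars for a high-dimensional Bayesian estimate describe the fluctuations of a posterior $\mu\propto e^{-U}$, which is often too hard to sample. Héas, Cérou and Rousset [8] met this difficulty when estimating winds from satellite images. Their remedy, *chilling*, is to sample $\pi_\zeta\propto e^{-U/\zeta}$ and to dilate the samples by $\zeta^{-1/2}$ about their mean. They prove that the resulting law $\mu_\zeta$ tends to the Laplace approximation as $\zeta\to0$. They conjecture that it remains relevant for posteriors that are far from Gaussian, and leave sufficient conditions open.

The idea of the present work is to accept that some error bars will be wrong, and to count them. Let $r_1^2,\dots,r_n^2$ be the eigenvalues of $\mathrm{Cov}(\mu)^{-1}\mathrm{Cov}(\mu_\zeta)$. We call $(r_i)$ the *distortion spectrum*, and we ask: **which distortion spectra occur when $U$ is convex?**

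Two examples on the line suggest the answer. For $U(\theta)=|\theta|$ we have $r=\zeta^{1/2}$, and for a uniform posterior $r=\zeta^{-1/2}$. In both cases $r+r^{-1}=\zeta^{1/2}+\zeta^{-1/2}$. In dimension $n$, a single $r_i$ can leave the interval $[\zeta^{1/2},\zeta^{-1/2}]$ by a factor of order $n$. It turns out that the two examples still govern the average. Call a positive sequence $(t_i)$ *admissible* if
$$\frac1n\sum_{i=1}^n\Big(t_i+\frac1{t_i}\Big)\le \zeta^{1/2}+\zeta^{-1/2}. \tag{1.1}$$

Earlier work controls other features of such spectra. Quantitative Laplace theory, such as [10], concerns nearly Gaussian posteriors. For general log-concave laws, three kinds of estimates are available.

- *Extreme eigenvalues.* The comparison of a convex body with its ellipsoid of inertia [9] leads to a distortion $O(n)$ at fixed temperature. Sharp operator-norm bounds for other perturbations appear in [2, 6].
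- *Determinants.* Giannopoulos and Pafis [7] compare covariance determinants through relative entropy and the slicing theorem [11].
- *Logarithms of eigenvalues.* Kook and Vempala [13] control the $\ell_2$ norm of the log-spectrum along Gaussian cooling. With Letwin's inequality [14], their argument gives $\sum_i\log^2r_i=O(n\log^2\zeta)$ here (Lemma 3.4).

At $\zeta=1/2$, these estimates leave room for about $n/\log^2n$ directions, each distorted by a factor of order $n$.

Our first contribution is that every distortion spectrum is within a factor $3.05$ of an admissible sequence (Theorem 3.5). In particular, only boundedly many such directions exist. The proof starts from an exact inequality for conditional entropies and then applies the slicing theorem to a nested family of marginals.

Our second contribution is the converse: every admissible sequence is within a factor $11$ of the spectrum of an explicit convex energy (Theorem 4.1). Up to universal factors, (1.1) is thus the only constraint, in every dimension and at every temperature.

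We also give a sufficient condition of the kind sought in [8], under which the bound does not deteriorate as $\zeta\to0$ (Proposition 3.6). All results assume convexity. They cover linearized optic-flow models with convex robust penalties and Gaussian priors, but not the nonlinear warping model of [8].

Section 2 fixes the setting. Section 3 proves the upper bounds and Section 4 the converse. Section 5 returns to expected errors and their assessment. Two technical proofs are placed in the appendices.

## 2. Framework and Objectives

### 2.1 A log-concave Bayesian model

Throughout, $U:\mathbb R^n\to(-\infty,+\infty]$ is convex and lower semicontinuous, with $0<\int e^{-U}<\infty$. The posterior $\mu\propto e^{-U}$ has mean $\theta_{PM}$, and $\theta_{MAP}$ is a minimizer of $U$.

For $\zeta\in(0,1]$, let $\tilde\vartheta\sim\pi_\zeta\propto e^{-U/\zeta}$ and $\hat\theta=\mathbb E\tilde\vartheta$. As in [8], the chilled posterior $\mu_\zeta$ is the law of $\hat\theta+\zeta^{-1/2}(\tilde\vartheta-\hat\theta)$. Its mean is $\hat\theta$, and its covariance is
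$$\Sigma_\zeta=\zeta^{-1}\mathrm{Cov}(\pi_\zeta).$$
Chilling commutes with invertible linear changes of variables.

### 2.2 The objective: comparing expected errors

For a linear test function $\psi:\mathbb R^n\to\mathbb R^\ell$, the expected error of an estimate $a$ under a law $\nu$ is
$$\mathcal E_{\nu,a}(\psi)=\int\|\psi(\theta-a)\|_2\,\nu(d\theta).$$
We abbreviate $\mathcal E_\zeta=\mathcal E_{\mu_\zeta,\hat\theta}$, so that $\mathcal E_1=\mathcal E_{\mu,\theta_{PM}}$. We set $\sigma_\zeta(\psi)^2=\operatorname{tr}(\psi\Sigma_\zeta\psi^\top)$.

The distortion spectrum $(r_i)$ consists of the square roots of the eigenvalues of $\Sigma_1^{-1}\Sigma_\zeta$. Two positive sequences are *$c$-close* if, after reordering, their entrywise ratios lie in $[1/c,c]$. With
$$g(u)=2\cosh u-2=4\sinh^2(u/2),\qquad \delta=\zeta^{1/2}+\zeta^{-1/2}-2,$$
admissibility reads $\sum_i g(\log t_i)\le n\delta$.

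### 2.3 An assessment criterion: the weighted endpoint error

Let $\mathcal P$ be a family of $m$ nonzero test functions, for instance the wind vectors at $m$ pixels. For the estimate $\theta_{PM}$, the weighted endpoint error of [8] has posterior expectation
$$J(w)=\frac1m\sum_{\psi\in\mathcal P}w(\psi)\,\mathcal E_1(\psi).$$
The weights of order $p=1$ supplied by chilling are $w_\zeta=\mathrm{GM}(\mathcal E_\zeta)/\mathcal E_\zeta$, where GM is the geometric mean over $\mathcal P$. Among weights of geometric mean one, $w_1$ minimizes $J$, and
$$\frac{J(w_\zeta)}{J(w_1)}=\mathrm{GM}\Big(\frac{\mathcal E_\zeta}{\mathcal E_1}\Big)\cdot\frac1m\sum_{\psi\in\mathcal P}\frac{\mathcal E_1(\psi)}{\mathcal E_\zeta(\psi)}. \tag{2.1}$$
The criterion thus involves an arithmetic mean of error ratios. This is the kind of quantity that (1.1) controls and that logarithmic bounds do not.

### 2.4 Known facts on log-concave densities

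Log-concave densities have exponential tails and finite entropy $h$. Log-concavity is preserved by marginals and nondegenerate linear images. We also use the following results.

**(F1)** Every log-concave vector $X$ in $\mathbb R^k$ satisfies
$$k\le h(X)-\tfrac12\log\det\mathrm{Cov}(X)\le\tfrac k2\log(2\pi e).$$
The upper bound is the maximality of Gaussian entropy. The lower bound is the sharp slicing inequality of [16]. We put
$$\lambda=\sqrt{2\pi/e}<1.521,\qquad \eta=\log\lambda .$$
The published slicing theorem of Klartag and Lehec [11] gives the lower bound $-Ck$ for a universal $C$. Using it instead changes only the numerical constants below.

**(F2)** A real log-concave variable $Z$ with density $f$ and standard deviation $\sigma$ satisfies $\sigma\|f\|_\infty\le1$. Each of the events $\{Z\ge\mathbb EZ\}$ and $\{Z\le \mathbb EZ\}$ has probability at least $1/e$ [15, Lemmas 5.4 and 5.5].

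**(F3)** If $X$ has density proportional to $e^{-V}$ on $\mathbb R^n$, with $V$ convex, then $\mathrm{Var}\,V(X)\le n$ [5].

**(F4)** If $Z$ is centered and log-concave with identity covariance, then $\mathrm{Var}(Z^\top GZ)\le8\|G\|_{HS}^2$ for every symmetric matrix $G$ [14, Theorem 1.2].

Facts (F3) and (F4) are needed only for Lemma 3.4 and Theorem 3.5(iii).

Any real variable with density $f$ has standard deviation at least $1/(\sqrt{12}\|f\|_\infty)$ and mean absolute value at least $1/(4\|f\|_\infty)$. For a centered log-concave vector $W$, (F2) therefore gives $\mathbb E|W_j|\ge\frac14(\mathbb EW_j^2)^{1/2}$. Since $\mathbb E\|W\|_2\ge(\sum_j(\mathbb E|W_j|)^2)^{1/2}$ by Jensen's inequality, we obtain
$$\tfrac14\sigma_\zeta(\psi)\le\mathcal E_\zeta(\psi)\le\sigma_\zeta(\psi). \tag{2.2}$$

## 3. Chilled Distributions and Their Distortion

### 3.1 Conditional spreads: an exact inequality

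The *conditional spreads* of a log-concave vector $X$ are
$$x_i=\exp\big(h(X_1,\dots,X_i)-h(X_1,\dots,X_{i-1})\big),\qquad i=1,\dots,n.$$
For a Gaussian vector, $x_i$ is $\sqrt{2\pi e}$ times the standard deviation of $X_i$ given the preceding coordinates.

**Lemma 3.1.** *Let $X,Y$ have log-concave densities on $\mathbb R^n$ and conditional spreads $(x_i),(y_i)$. If the density of $X$ is proportional to $e^{-V}$, with $V$ convex, then*
$$\sum_{i=1}^n\frac{y_i}{x_i}\le n+\mathbb EV(Y)-\mathbb EV(X).$$

This is a form of the classical triangular transport argument of Knothe [12], used for entropy inequalities in [18]; see also [4]. Appendix A gives a complete proof.

**Proposition 3.2.** *In any linear coordinates, let $b_i$ be the ratio of the $i$-th conditional spread of $\mu_\zeta$ to that of $\mu$. Then $(b_i)$ is admissible.*

*Proof.* Put $\Delta=\mathbb E_\mu U-\mathbb E_{\pi_\zeta}U$. The spreads of $\pi_\zeta$ are $\zeta^{1/2}$ times those of $\mu_\zeta$. Apply Lemma 3.1 first with $X\sim\mu$, $Y\sim\pi_\zeta$, $V=U$, and then with $X\sim\pi_\zeta$, $Y\sim\mu$, $V=U/\zeta$. This gives
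$$\zeta^{1/2}\sum_i b_i\le n-\Delta,\qquad \zeta^{-1/2}\sum_i b_i^{-1}\le n+\Delta/\zeta .$$
Multiply the second inequality by $\zeta$ and add. The term $\Delta$ cancels, and division by $n\zeta^{1/2}$ gives (1.1). $\square$

**Remark 1.** Equality holds for products of the two examples in the introduction. Inequality (1.1) has the same form as the relation between two points on the central path of a linear program [19]. For the link between annealing and central paths, see [1].

### 3.2 From entropies to covariances

Applied to the whole vector, (F1) controls only a determinant. The next lemma applies it to every leading block of coordinates and concludes by Weyl's majorization argument.

**Lemma 3.3.** *Let $X,Y,V$ be as in Lemma 3.1. Let $s_1^2\ge\dots\ge s_n^2$, with $s_i>0$, be the eigenvalues of $\mathrm{Cov}(X)^{-1}\mathrm{Cov}(Y)$. There are linear coordinates in which, for every nondecreasing convex $\Phi:\mathbb R\to\mathbb R$,*
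$$\sum_i\Phi(\log s_i-\eta)\le\sum_i\Phi\big(\log(y_i/x_i)\big). \tag{3.1}$$
*In particular,*
$$\sum_i s_i\le\lambda\big(n+\mathbb EV(Y)-\mathbb EV(X)\big). \tag{3.2}$$

*Proof.* Choose coordinates in which $\mathrm{Cov}(X)=I$ and $\mathrm{Cov}(Y)=\mathrm{diag}(s_i^2)$. Put $u_i=\log s_i-\eta$ and $v_i=\log(y_i/x_i)$. For every $k$, (F1) gives
$$\sum_{i\le k}v_i=h(Y_1,\dots,Y_k)-h(X_1,\dots,X_k)\ge\sum_{i\le k}\log s_i+k-\tfrac k2\log(2\pi e)=\sum_{i\le k}u_i .$$
Let $d_i$ be the right derivative of $\Phi$ at $u_i$, and set $d_{n+1}=0$. Then $d_1\ge\dots\ge d_{n+1}$. By convexity and summation by parts,
$$\sum_i\big(\Phi(v_i)-\Phi(u_i)\big)\ge\sum_i d_i(v_i-u_i)=\sum_{k=1}^n(d_k-d_{k+1})\sum_{i\le k}(v_i-u_i)\ge0 .$$
This proves (3.1). Taking $\Phi=\exp$ and using Lemma 3.1 gives (3.2). $\square$

**Remark 2.** For uniform laws on convex bodies $K\subset L$, (3.2) gives $\sum_is_i\le\lambda n$. This contains both $\mathrm{Cov}(K)\preceq\lambda^2n^2\mathrm{Cov}(L)$ and $\det\mathrm{Cov}(K)\le\lambda^{2n}\det\mathrm{Cov}(L)$. A determinant bound of this form is equivalent to slicing [17], so the slicing theorem is indispensable in Lemma 3.3.

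For temperatures near one, we add an estimate obtained by the method of [13]. It is proved in Appendix B.

**Lemma 3.4.** *The distortion spectrum satisfies $\sum_i\log^2r_i\le(1+2\sqrt2)^2\,n\delta$.*

We can now state the main upper bound.

**Theorem 3.5.** *For every convex energy $U$ as in Section 2.1 and every $\zeta\in(0,1]$, the following hold.*

1. *(i)* $\displaystyle\frac1n\sum_i\Big(r_i+\frac1{r_i}\Big)\le\lambda\,(\zeta^{1/2}+\zeta^{-1/2})$.
2. *(ii) The spectrum $(r_i)$ is $2\lambda$-close to an admissible sequence.*
3. *(iii)* $\displaystyle\frac1n\sum_i\Big(r_i+\frac1{r_i}-2\Big)\le23\,(\zeta^{1/2}+\zeta^{-1/2}-2)$.

*Proof.* (i) Apply (3.2) to the two triples $(X,Y,V)$ used in Proposition 3.2. This gives
$$\zeta^{1/2}\sum_i r_i\le\lambda(n-\Delta),\qquad \zeta^{-1/2}\sum_i r_i^{-1}\le\lambda(n+\Delta/\zeta).$$
Eliminate $\Delta$ as before.

(ii) Apply (3.1) with $X\sim\mu$, $Y\sim\mu_\zeta$ and $\Phi(u)=g(u_+)$. Proposition 3.2 holds in the coordinates chosen there, so
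$$\sum_i g\big((\log r_i-\eta)_+\big)\le\sum_i g(\log b_i)\le n\delta .$$
Exchanging $X$ and $Y$ gives the same bound for $-\log r_i$, because $g$ is even. Hence
$$\sum_i g\big((|\log r_i|-\eta)_+\big)\le2n\delta . \tag{3.3}$$
For $v\ge c\ge0$ we have $\sinh\frac{v-c}2\le e^{-c/2}\sinh\frac v2$. Thus $g((v-\log2)_+)\le g(v)/2$ for all $v\ge0$. Define $\log t_i$ by moving $\log r_i$ towards zero by $\eta+\log2$, stopping at zero if it is reached. Then $(t_i)$ is $2\lambda$-close to $(r_i)$, and it is admissible by (3.3).

(iii) The function $g(u)/u^2$ increases on $(0,\infty)$, and $g(1)<1.09$. The function $g(u)/g(u-\eta)$ decreases on $(\eta,\infty)$ because $\log\sinh$ is concave, and its value at $u=1$ is below $3.13$. Therefore, for all real $u$,
$$g(u)\le1.09\,u^2+3.13\,g\big((|u|-\eta)_+\big).$$
Sum over $u=\log r_i$ and use Lemma 3.4 and (3.3). The resulting constant is $1.09(1+2\sqrt2)^2+6.26<23$. $\square$

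**Remark 3.** Convexity cannot be dropped, even for $n=1$. Let $U=0$ on $[0,1]$, $U=M$ on $(1,e^M]$, and $U=+\infty$ elsewhere. The variance of $\mu$ is of order $e^{2M}$, while that of $\pi_\zeta$ is at most $1+e^{3M-M/\zeta}$. For every fixed $\zeta<1$, we get $r_1\to0$ as $M\to\infty$.

### 3.3 Low temperatures: a condition on two level sets

The bounds above grow like $\zeta^{-1/2}$. The examples on the line show why: their level sets do not shrink at the rate $\zeta^{1/2}$ that the dilation assumes. We now show that it suffices to check this rate at one level. Put
$$V_\zeta(z)=\zeta^{-1}\big(U(\theta_{MAP}+\zeta^{1/2}z)-U(\theta_{MAP})\big),\qquad B_\zeta=\{V_\zeta\le2n\}.$$
Up to a translation, $\mu_\zeta$ has density proportional to $e^{-V_\zeta}$.

**Proposition 3.6.** *If $\kappa^{-1}B_1\subset B_\zeta\subset\kappa B_1$, then $\sum_i r_i\le32\kappa n$ and $\sum_i r_i^{-1}\le32\kappa n$.*

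*Proof.* Let $X\sim e^{-V_1}$ and $X'\sim e^{-V_\zeta}$, with both densities normalized. Lemma 3.1 applied to the pair $(X',X'/2)$, together with $V_\zeta(z/2)\le V_\zeta(z)/2$, gives $\mathbb EV_\zeta(X')\le n$. By Markov's inequality, $\mathbb P(X'\in B_\zeta)\ge1/2$.

Let $Y$ be $X'$ conditioned on $B_\zeta$. It is log-concave, and its density is at most twice that of $X'$. Consider a nonzero linear form with standard deviation $\sigma$ under $X'$. By (F2), its density under $Y$ is at most $2/\sigma$, so its variance under $Y$ is at least $\sigma^2/48$. Thus $\mathrm{Cov}(Y)\succeq\Sigma_\zeta/48$.

Since $Y/\kappa\in B_1$, we have $\mathbb EV_1(Y/\kappa)\le2n$. Also $\mathbb EV_1(X)\ge0$. Applying (3.2) to $(X,Y/\kappa,V_1)$ and using monotonicity of eigenvalues,
$$\sum_i r_i\le\sqrt{48}\,\kappa\cdot3\lambda n\le32\kappa n .$$
Exchanging the roles of $V_1$ and $V_\zeta$ gives the second inequality. $\square$

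**Remark 4.** Suppose that $U$ is finite and that $A^{-1}q\le V_1\le Aq$ on $B_1$, where $q$ is positively homogeneous of degree two. Since $\zeta^{1/2}B_\zeta\subset B_1$, the same bounds hold for $V_\zeta$ on $B_\zeta$. The boundary of every $B_\zeta$ then lies in $\{2n/A\le q\le2nA\}$. Hence $\kappa=A$ works at all temperatures. No derivative of $U$ is involved, and $\mu$ need not be close to a Gaussian law.

## 4. Posteriors with Prescribed Distortion

To prove the converse, we take the maximum of two separable energies. One is active at temperature $1$ and the other at temperature $\zeta$. Admissibility turns out to be exactly the condition that lets their mean values be separated in this way.

**Theorem 4.1.** *Let $\zeta\in(0,1)$ and let $(t_1,\dots,t_n)$ be admissible.*

1. *(i) There is a convex energy on $\mathbb R^n$, even in each coordinate, whose distortion spectrum is $11$-close to $(t_i)$.*
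2. *(ii) For every $\varepsilon>0$, there are $N$ and a convex energy on $\mathbb R^{nN}$ whose spectrum is $(1+\varepsilon)$-close to the sequence containing $N$ copies of each $t_i$.*

*Proof.* Put $s_i=\zeta^{1/2}t_i$ and
$$W_1(\theta)=\sum_i|\theta_i|,\qquad W_0(\theta)=\sum_i\frac{|\theta_i|}{s_i},\qquad D=W_1-\zeta W_0 .$$
For $j=0,1$, let $\nu_j$ be the probability measure proportional to $e^{-W_j}$. Then
$$\mathbb E_{\nu_1}D=n-\zeta\sum_i s_i^{-1},\qquad \mathbb E_{\nu_0}D=\sum_i s_i-\zeta n .$$
By admissibility,
$$\mathbb E_{\nu_1}D-\mathbb E_{\nu_0}D=n(1+\zeta)-\zeta^{1/2}\sum_i\big(t_i+t_i^{-1}\big)\ge0 . \tag{4.1}$$
Let $b$ be the midpoint of the two expectations, and define the convex energy
$$U=\max(W_1-b,\ \zeta W_0).$$

Under either $\nu_j$, the variable $D$ is a linear combination of independent exponential variables. It is therefore log-concave or constant. By (F2) and (4.1),
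$$p_1:=\nu_1(D\ge b)\ge1/e,\qquad p_0:=\nu_0(D\le b)\ge1/e .$$
We have $e^{-U}\le e^{b-W_1}$, with equality on $\{D\ge b\}$. Likewise $e^{-U/\zeta}\le e^{-W_0}$, with equality on $\{D\le b\}$. After normalization,
$$\mu\le\nu_1/p_1,\qquad \pi_\zeta\le\nu_0/p_0 . \tag{4.2}$$

Consider a variable on $(0,\infty)$ with density at most $e^{-x}/p$. Its second moment is at most $2/p$. Its quantile of level $u$ is at least $-\log(1-pu)$, so its second moment is at least
$$\omega(p)=\int_0^1\log^2(1-pu)\,du\ge p^2/3 .$$
By (4.2), these bounds apply to $|\theta_i|$ under $\mu$ with $p=p_1$, and to $|\theta_i|/s_i$ under $\pi_\zeta$ with $p=p_0$.

Since $U$ is even in each coordinate, both laws are centered with diagonal covariance. The spectrum is thus given by $r_i^2=\zeta^{-1}\mathbb E_{\pi_\zeta}\theta_i^2/\mathbb E_\mu\theta_i^2$, and
$$\frac{p_1\,\omega(p_0)}2\le\frac{r_i^2}{t_i^2}\le\frac2{p_0\,\omega(p_1)} . \tag{4.3}$$
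As $p_0,p_1\ge1/e$ and $6e^3<121$, this proves (i).

For (ii), replace $t_i$ by $t_i^{1-\varepsilon'}$ with $\varepsilon'>0$ small, which makes (1.1) strict. Apply the construction to $N$ copies of this sequence. The gap in (4.1) is a positive multiple of $N$, while the variance of $D$ under each $\nu_j$ is $O(N)$. By Chebyshev's inequality, $p_0,p_1\to1$. Since $\omega(p)\to2$ as $p\to1$, both bounds in (4.3) tend to one. $\square$

Theorems 3.5(ii) and 4.1(i) together answer the question of the introduction. Theorem 4.1(ii) shows that the right-hand side of (1.1) is asymptotically attained by every profile of distortions that saturates it.

**Remark 5.** The examples can be made to satisfy the regularity assumptions of [8, §3.2]. Convolve $U$ with a smooth compactly supported kernel that is even in each coordinate, and add a Gaussian prior term $\varepsilon\|\theta\|_2^2$. The new energy is strongly convex and has bounded third derivatives, because $U$ is Lipschitz. It is at least $U$ and tends to $U$ pointwise as the kernel shrinks and $\varepsilon\to0$. Both covariances therefore converge, by dominated convergence.

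## 5. Consequences for Expected Errors

Let $\Gamma$ be any upper bound on $\frac1n\sum_i(r_i+r_i^{-1})$. We may always take $\Gamma=\lambda(\zeta^{1/2}+\zeta^{-1/2})$. Under the hypothesis of Proposition 3.6, we may take $\Gamma=64\kappa$.

### 5.1 Counting the wrong error bars

The quantity sought in [8] is $\mathcal E_{\mu,\hat\theta}(\psi)$, the true expected error of the chilled estimate. The sampler targets $\mathcal E_{\mu_\zeta,\hat\theta}(\psi)$.

**Corollary 5.1.** *For every $K\ge1$, there is a subspace $F$ of linear forms, of codimension at most $1+\Gamma n/K$, such that every nonzero test function with components in $F$ satisfies*
$$\frac1{4K}\le\frac{\mathcal E_{\mu_\zeta,\hat\theta}(\psi)}{\mathcal E_{\mu,\hat\theta}(\psi)}\le4K .$$

*Proof.* Use coordinates in which $\Sigma_1=I$ and $\Sigma_\zeta=\mathrm{diag}(r_i^2)$. At most $\Gamma n/K$ indices have $r_i\notin[1/K,K]$. Let $F$ consist of the forms that involve none of these coordinates and vanish at $\hat\theta-\theta_{PM}$. For $\psi$ with components in $F$, we have $\mathcal E_{\mu,\hat\theta}(\psi)=\mathcal E_1(\psi)$ and $\sigma_\zeta(\psi)/\sigma_1(\psi)\in[1/K,K]$. Conclude with (2.2). $\square$

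The count is optimal in order for $\zeta\le1/2$, where $\delta$ is comparable to $\zeta^{-1/2}$. Indeed, a sequence with $k\le n$ entries equal to $K'\ge1$ and the others equal to $1$ is admissible when $kK'\le n\delta$. Take for $K'$ a large constant multiple of $K$. Theorem 4.1 and (2.2) then give a $k$-dimensional space of forms on which the upper bound fails, so $F$ must have codimension at least $k$.

### 5.2 Pixel errors and the assessment criterion

For a prescribed family $\mathcal P$, correlations matter, since one distorted direction could dominate the variance at every pixel. Let $\rho_\zeta$ be the largest eigenvalue of the covariance, under $\mu_\zeta$, of the normalized field $(\psi(\theta)/\sigma_\zeta(\psi))_{\psi\in\mathcal P}$. It equals $1$ for uncorrelated scalar test functions.

**Corollary 5.2.** *We have*
$$\frac1m\sum_{\psi\in\mathcal P}\frac{\mathcal E_1(\psi)}{\mathcal E_\zeta(\psi)}\le4\rho_1\frac{\Gamma n}m,\qquad \frac1m\sum_{\psi\in\mathcal P}\frac{\mathcal E_\zeta(\psi)}{\mathcal E_1(\psi)}\le4\rho_\zeta\frac{\Gamma n}m,$$
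*and*
$$\frac{J(w_\zeta)}{J(w_1)}\le4\rho_1\rho_\zeta\Big(\frac{\Gamma n}m\Big)^2 .$$

*Proof.* In the coordinates of the preceding proof, put $P_\psi=\psi^\top\psi/\sigma_1(\psi)^2$. Its diagonal entries are nonnegative and sum to one. By convexity of $x\mapsto x^{-1/2}$,
$$\frac{\sigma_1(\psi)}{\sigma_\zeta(\psi)}=\Big(\sum_i(P_\psi)_{ii}\,r_i^2\Big)^{-1/2}\le\sum_i\frac{(P_\psi)_{ii}}{r_i}.$$
Let $G$ stack the matrices $\psi/\sigma_1(\psi)$. Then $\sum_\psi P_\psi=G^\top G$, while $GG^\top$ is the covariance that defines $\rho_1$. Hence $\sum_\psi(P_\psi)_{ii}\le\rho_1$. Using (2.2), and then exchanging the two laws,
$$\sum_\psi\frac{\mathcal E_1(\psi)}{\mathcal E_\zeta(\psi)}\le4\rho_1\sum_i r_i^{-1},\qquad \sum_\psi\frac{\mathcal E_\zeta(\psi)}{\mathcal E_1(\psi)}\le4\rho_\zeta\sum_i r_i .$$
This proves the first two claims. For the third, bound the geometric mean in (2.1) by the arithmetic mean, and use $(\sum_i r_i)(\sum_i r_i^{-1})\le(\Gamma n)^2/4$. $\square$

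When $n/m$, $\rho_1$ and $\rho_\zeta$ are bounded, the chilled weights lose a factor $O(1/\zeta)$ whatever the dimension. Under Proposition 3.6 they lose a factor $O(\kappa^2)$.

The order $1/\zeta$ is attained. For $\zeta\le1/8$ and $n\ge2$, the sequence $t_1=4\zeta^{1/2}/n$, $t_2=\dots=t_n=\frac12\zeta^{-1/2}$ is admissible. Take the energy of Theorem 4.1(i), with the coordinates as test functions. Then $\rho_1=\rho_\zeta=1$, and (2.1) is at least a constant times $\zeta^{-1}(8\zeta/n)^{1/n}$. This is of order $1/\zeta$ for large $n$.

## 6. Conclusions

For log-concave posteriors, one inequality describes the distortion caused by chilling, up to universal factors. Individual error bars can be wrong by a factor proportional to the dimension, but the average of $r_i+r_i^{-1}$ is bounded independently of it. This bound is also independent of temperature when the relevant level set of the energy shrinks at the Gaussian rate.

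Two points are not settled here. The best constant in Theorem 3.5(i) is only shown to lie between $1$ and $\sqrt{2\pi/e}$. Moreover, we do not bound the shift $\hat\theta-\theta_{PM}$: Corollary 5.1 discards its direction, and Corollary 5.2 assesses the weights with the point estimate held at $\theta_{PM}$.

## Appendix A. Proof of Lemma 3.1

Normalize $V$ so that $\int e^{-V}=1$. It is bounded below, and we may assume $\mathbb EV(Y)<\infty$.

Choose the density $f$ of $X$ to be positive exactly on the interior of its support. Let $f_i$ be the density of $(X_1,\dots,X_i)$, with $f_0=1$. Each $f_i$ is log-concave, and is positive and continuous on the projection of that interior. The conditional density of $X_i$ given the preceding coordinates is therefore positive and continuous on an open interval, and zero elsewhere. Its quantile function is an increasing $C^1$ function on $(0,1)$.

Define $A:(0,1)^n\to\mathbb R^n$ recursively: $A_i(u)$ is the conditional quantile of level $u_i$ given the values $A_1(u),\dots,A_{i-1}(u)$. The map $A$ is Borel, and $A_i$ depends only on $u_1,\dots,u_i$. If $\xi$ is uniform on the cube, then $A(\xi)$ has the law of $X$. Moreover,
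$$\partial_iA_i=\frac{f_{i-1}(A_1,\dots,A_{i-1})}{f_i(A_1,\dots,A_i)},\qquad\text{so}\qquad \mathbb E\log\partial_iA_i(\xi)=\log x_i ,$$
the expectation being absolutely convergent. Define $B$ in the same way for $Y$.

For $t\in(0,1)$, let $T=(1-t)A+tB$. Each $T_i$ depends only on $u_1,\dots,u_i$, and is $C^1$ and increasing in $u_i$. One-dimensional substitutions in $u_n,u_{n-1},\dots,u_1$, in this order, give
$$\int_{(0,1)^n}e^{-V(T(u))}\prod_i\partial_iT_i(u)\,du\le\int_{\mathbb R^n}e^{-V}=1 .$$
The variable $\log\partial_iT_i(\xi)$ lies between $\log\partial_iA_i(\xi)$ and $\log\partial_iB_i(\xi)$, so it is integrable. Jensen's inequality and the convexity of $V$ yield
$$\sum_i\mathbb E\log\partial_iT_i(\xi)\le\mathbb EV(T(\xi))\le(1-t)\,\mathbb EV(X)+t\,\mathbb EV(Y).$$
The function $(a,b)\mapsto\log((1-t)e^a+te^b)$ is convex. A second use of Jensen's inequality gives
$$\mathbb E\log\partial_iT_i(\xi)\ge\log\big((1-t)x_i+ty_i\big).$$
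Since $\mathbb EV(X)=h(X)=\sum_i\log x_i$, we obtain
$$\sum_i\log\Big(1+t\Big(\frac{y_i}{x_i}-1\Big)\Big)\le t\,\big(\mathbb EV(Y)-\mathbb EV(X)\big).$$
Divide by $t$ and let $t\to0$. $\square$

## Appendix B. Proof of Lemma 3.4

For $\tau\le0$, let $X\sim\pi_{e^\tau}$ have covariance $C(\tau)$. Put $V=e^{-\tau}U(X)$ and $Z=C^{-1/2}(X-\mathbb EX)$. Exponential tails justify differentiation under the integral, which gives
$$G:=C^{-1/2}C'C^{-1/2}=\mathrm{Cov}(ZZ^\top,V).$$
By the Cauchy–Schwarz inequality, (F3) and (F4),
$$\|G\|_{HS}^2=\mathrm{Cov}(Z^\top GZ,V)\le\sqrt{8n}\,\|G\|_{HS}.$$
The path $S(\tau)=\Sigma_{e^\tau}=e^{-\tau}C(\tau)$ therefore satisfies
$$\|S^{-1/2}S'S^{-1/2}\|_{HS}=\|G-I\|_{HS}\le(1+2\sqrt2)\sqrt n .$$
The left-hand side is the speed of the path in the affine-invariant metric on positive definite matrices. In that metric, the distance between $\Sigma_1$ and $\Sigma_\zeta$ is $(\sum_i\log^2(r_i^2))^{1/2}$ [3, Theorem 6.1.6]. Integrating the speed over $[\log\zeta,0]$ gives
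$$\sum_i\log^2r_i\le(1+2\sqrt2)^2\,n\,\tfrac14\log^2\zeta .$$
Finally, $\frac14\log^2\zeta\le g(\frac12\log\zeta)=\delta$. $\square$
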